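# A short convergence proof for decentralized stochastic gradient descent over unstable networks

Claude

*Autonomous unpublished manuscript*

*Keywords:* Decentralized learning; Stochastic gradient descent; Delayed gradients; Consensus error

## Abstract

Zheng et al. (Computer Communications 203, 2023) state a non-convex convergence bound for decentralized Stochastic Gradient Descent (SGD) with delays of at most $\tau$ iterations. Most of their proof is spent on the consensus error. We replace that part by one linear inequality for the largest root-mean-square consensus error, and obtain their bound, with no larger constants, in about a page. Their statement needs one correction: its learning rate condition has $\tau$ where $\tau^2$ is required, and we show by an explicit example that the printed version is false. Our proof gives the corrected theorem in full, under a weaker learning rate condition. It also gives the theorem exactly as printed whenever $\tau\le 7\sqrt n/(1-\sqrt\rho)$, where $n$ is the number of workers and $\rho$ is the mixing parameter. This range is the largest possible up to the constant.

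## 1. Introduction

In decentralized learning, each worker trains on its own data and averages its model with those of its neighbors. Together, $n$ workers solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi). \tag{1}
$$

When connections drop, the workers must continue with outdated information. Zheng et al. [1] model this by evaluating gradients at delayed models. Their main result, Theorem 1 of [1], bounds the average squared gradient norm and leads to the rate $O(1/\sqrt{nK})$ after $K$ iterations.

The difficult part of their proof is the consensus error, which measures how far the local models are from their mean. As in [2,3], this error is bounded in terms of past gradient norms, which must then be absorbed into the descent inequality. In [1] this takes four lemmas and six auxiliary sums.

Two observations remove this work. First, a gradient common to all workers creates no disagreement, so it can be projected out before any estimate is made. Second, a maximum over time is not increased by a delay. The largest consensus error $e$ therefore satisfies

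$$
Le\le\theta(\sigma+\varsigma+Le),
$$

where $\theta$ is proportional to the learning rate and $L,\sigma,\varsigma$ are the smoothness, noise and heterogeneity constants. Neither the delay nor any gradient norm appears. Table 1 compares this route with earlier ones.

**Table 1.** Treatment of the consensus error in related proofs.

| Analysis | Stale gradients | Random mixing | Method |
|---|---|---|---|
| Zheng et al. [1], Lian et al. [3] | ✓ | ✓ | Bound by gradient norms, absorbed in the descent step |
| Koloskova et al. [4] | ✗ | ✓ | Coupled recursion and a lemma on weighted sequences |
| Li and Wai [5] | ✗ | ✗ | Recursion for the squared error |
| **This paper** | ✓ | ✓ | One linear inequality |

**Main Contributions:**

- We derive the bound of [1] from one short lemma and the usual descent step. The proof is self-contained and allows heterogeneous data, time-varying delays and random non-symmetric mixing matrices.
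- We show that the printed learning rate condition of [1] is insufficient for long delays. We prove the corrected theorem, and determine up to a constant factor the delays for which no correction is needed.

**Road Map:** Section 2 credits the ideas we use, and Section 3 fixes the setting. Section 4 contains the theorem and its complete proof. Section 5 gives the counterexample, and Section 6 concludes.

## 2. Related work

**Decentralized training** Lian et al. [2] established linear speedup for non-convex decentralized SGD by following the mean model. Our descent step is the standard one from [1–3], written with norms of sequences. Koloskova et al. [4] treat changing topologies under weaker noise assumptions, and Takezawa et al. [6] sharpen the dependence on the spectrum. Both obtain finer network terms than those considered here, without stale gradients.

The ingredients of our consensus estimate also have precedents. Yu et al. [7, Lemma 2] bound centered local gradients by the consensus error and the heterogeneity. Li and Wai [5] bound the consensus error without gradient norms, for a fixed matrix and no delay. Bounding a maximum over time by a small multiple of itself is the small-gain argument, used in distributed optimization by Nedić et al. [8]. Our contribution is to combine centering with this argument in the root-mean-square norm, which handles noise, random mixing and delay together.

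**Distributed training with delays** The closest predecessor of the theorem in [1] is Theorem 1 of Lian et al. [3]. It concerns one active worker per iteration, and its learning rate conditions contain the square of the delay bound. Even et al. [9] analyze general asynchronous schedules through virtual iterates. Maxima over delay windows are a familiar tool for asynchronous iterations; see Feyzmahdavian and Johansson [10].

It is known that arbitrary delays slow gradient methods down [11]. Attia et al. [12, Theorem 4] give a lower bound for fixed learning rates above $6/(L(\tau+1))$. Our counterexample is an elementary instance of that phenomenon, adapted to the hypotheses of [1]. The delay-independent learning rates of [13] concern pure asynchronous SGD, a different model from the one below, in which one stale point may be used $\tau+1$ times in a row.

## 3. Preliminaries

We consider problem (1) with $n\ge2$ and $f^\star=\inf f>-\infty$. Worker $i$ holds the model $x_i^k$ at iteration $k$ and draws a sample $\xi_i^k\sim\mathcal D_i$. We write $\xi_k=(\xi_1^k,\dots,\xi_n^k)$. Table 2 lists the remaining notation.

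**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\lvert Z\rvert$ | Euclidean norm of a vector, Frobenius norm of a matrix |
| $\lVert Z\rVert$ | $(\mathbb E\lvert Z\rvert^2)^{1/2}$ |
| $\lVert z\rVert_K$ | $(\frac1K\sum_{k=0}^{K-1}\lVert z_k\rVert^2)^{1/2}$, for a sequence $z=(z_k)$ |
| $\mathbf 1$, $P$ | All-ones vector in $\mathbb R^n$, and the projection $I-\mathbf 1\mathbf 1^\top/n$ |
| $X_k$, $\bar x_k$ | $[x_1^k,\dots,x_n^k]$, and its column mean $X_k\mathbf 1/n$ |
| $\partial F(X,\xi)$ | $[\nabla F_1(x_1;\xi_1),\dots,\nabla F_n(x_n;\xi_n)]$ |
| $\partial f(X)$ | $[\nabla f_1(x_1),\dots,\nabla f_n(x_n)]$ |
| $\Delta$ | $f(0)-f^\star$ |

**Unstable Network Connections** The information used at iteration $k$ is $\tau_k$ iterations old.

**Assumption 1** (*Bounded delays*). The delays $\tau_k$ and their bound $\tau$ are given integers with $0\le\tau_k\le\min\{k,\tau\}$.

Random delays that are independent of the samples and mixing matrices are covered by conditioning on them.

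## 4. Robust decentralized SGD

### 4.1. Algorithm

The iteration analyzed in [1] is Eq. (3) of that paper. With learning rate $\gamma>0$ and mixing matrices $W_k$, it reads

$$
X_{k+1}=X_kW_k-\gamma G_k,\qquad G_k=\partial F(\hat X_k,\xi_k),\qquad \hat X_k=X_{k-\tau_k}. \tag{2}
$$

Our theorems concern this iteration. Its relation to the pseudo-code of [1] is discussed in Section 5.3.

### 4.2. Theoretical results

**Assumption 2.** The losses, samples and matrices have the following properties.

1. **Smoothness:** Each $f_i$ and each $\nabla f_i$ is $L$-Lipschitz, where $L>0$.
2. **Variance:** For all $i$ and $x$, the gradient $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$, and
$$
\mathbb E|\nabla F_i(x;\xi)-\nabla f_i(x)|^2\le\sigma^2,\qquad \frac1n\sum_{i=1}^n|\nabla f_i(x)-\nabla f(x)|^2\le\varsigma^2 .
$$
3. **Mixing:** Each $W_k$ is doubly stochastic, and the second largest eigenvalue of $\mathbb E[W_k^\top W_k]$ is at most $\rho\in[0,1)$.
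4. **Initialization:** $X_0=0$.
5. **Independence:** The pairs $(W_k,\xi_k)$ are independent across iterations, and the $n$ samples within an iteration are independent.

These are the assumptions of [1], where unbiasedness and independence are used implicitly (see Lemma 3 and Eq. (13) there). Define

$$
s^2=\sigma^2+6\varsigma^2,\qquad \theta=\frac{\sqrt n\,\gamma L}{1-\sqrt\rho},\qquad \kappa=\gamma L+\frac54(\tau\gamma L)^2,
$$

$$
U_1=1-72\theta^2,\qquad U_2(t)=\gamma\left(\frac{1-\gamma L}{2}-t\gamma^2L^2-\frac{12\theta^2}{U_1}\right).
$$

The quantity to be bounded and the bound of [1] are

$$
A_K=\frac1K\sum_{k=0}^{K-1}\mathbb E|\nabla f(\bar x_k)|^2,
$$

$$
B_K=\frac{2\Delta}{\gamma K}+\frac{2\tau^2\gamma^2\sigma^2L^2}{n}+\frac{\gamma\sigma^2L}{n}+\frac{4n\gamma^2L^2s^2}{U_1}\left(\frac1{1-\rho}+\frac2{(1-\sqrt\rho)^2}\right).
$$

Theorem 1 of [1] asserts that $A_K\le B_K$ if $U_1>0$ and $U_2(\tau)\ge0$.

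**Theorem 1.** *Let Assumptions 1 and 2 hold and let $U_1>0$. For every $K\ge1$,*

$$
A_K\le\frac{2\Delta}{\gamma K}+\frac{\kappa\sigma^2}{n}+8\theta^2s^2+(\kappa-1)_+L^2\le B_K+(\kappa-1)_+L^2, \tag{3}
$$

*where $u_+=\max\{u,0\}$. If $\tau\gamma L\le 5/6$, then $\kappa<1$, and hence*

$$
A_K\le B_K .
$$

*In particular, this holds if (a) $U_2(\tau^2)\ge0$, or (b) $\tau\le7\sqrt n/(1-\sqrt\rho)$.*

The learning rate chosen in [1] now gives the rate stated there.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $s>0$, and take $\gamma=1/(L+s\sqrt{K/n})$. Then*

$$
A_K\le\frac{2(\Delta+\tau^2L)L}{K}+\frac{(2\Delta+5L)s}{\sqrt{nK}}, \tag{4}
$$

*provided that*

$$
K\ge\frac{nL^2}{s^2}\max\left\{\frac{4n^4}{(1-\sqrt\rho)^4},\ \frac{72n}{(1-\sqrt\rho)^2},\ 2\tau^2\right\}. \tag{5}
$$

These statements compare with [1] as follows.

- **The correction.** Case (a) is the theorem of [1] with $\tau^2$ in place of $\tau$ in $U_2$. The factor is lost after Eq. (16) of [1], where a sum over the preceding $\tau_k$ iterations is summed over $k$. Each iteration can occur $\tau$ times, but is counted once.
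- **The printed hypotheses.** In case (b) the printed theorem holds unchanged. For longer delays, (3) still holds under the printed hypotheses, and Section 5 shows that its extra term cannot be dropped.
- **Bounded gradients.** Lipschitz continuity of $f_i$ itself is used only for that extra term. When $\kappa\le1$, Lipschitz gradients suffice.
- **Linear speedup.** The leading term of (4) is $O(1/\sqrt{nK})$. The first two requirements in (5) are weaker than their counterparts in [1]. The third reflects the correction.

### 4.3. Analysis of the algorithm

By induction, all iterates and stochastic gradients are square integrable. Fix $K$ and put

$$
e=\max_{0\le k<K}\frac{\|X_kP\|}{\sqrt n}<\infty,\qquad y_k=\bar x_{k-\tau_k}.
$$

For $k<K$, the matrix $\hat X_k-y_k\mathbf 1^\top=X_{k-\tau_k}P$ is one of those in the maximum. Smoothness therefore gives

$$
\|\partial f(\hat X_k)-\partial f(y_k\mathbf 1^\top)\|\le\sqrt n\,Le. \tag{6}
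$$

**Lemma 1.** *Assumptions 1 and 2 imply $Le\le\theta(\sigma+\varsigma+Le)$.*

**Proof.** The orthogonal projection $P$ commutes with every $W_j$, and $X_0=0$. Unrolling (2) gives

$$
X_kP=-\gamma\sum_{j=0}^{k-1}(G_jP)\,(W_{j+1}\cdots W_{k-1}P). \tag{7}
$$

The columns of $\partial f(y_j\mathbf 1^\top)P$ are $\nabla f_i(y_j)-\nabla f(y_j)$. By (6) and the variance bounds, the first factor in (7) satisfies

$$
\begin{aligned}
\|G_jP\|&\le\|G_j-\partial f(\hat X_j)\|+\|\partial f(\hat X_j)-\partial f(y_j\mathbf 1^\top)\|+\|\partial f(y_j\mathbf 1^\top)P\|\\
&\le\sqrt n\,(\sigma+Le+\varsigma).
\end{aligned}
$$

For a fixed $v\perp\mathbf 1$, the mixing assumption gives $W_qv\perp\mathbf 1$ and $\mathbb E|W_qv|^2\le\rho|v|^2$. Apply this to the columns of $P$, one independent matrix at a time from the right. Since $|P|\le\sqrt n$, the second factor satisfies

$$
\|W_{j+1}\cdots W_{k-1}P\|\le\sqrt n\,(\sqrt\rho)^{k-1-j}.
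$$

The two factors are independent, so the norm of their product is at most the product of their norms. The triangle inequality in (7) now yields

$$
\|X_kP\|\le\frac{\gamma n(\sigma+\varsigma+Le)}{1-\sqrt\rho}.
$$

Multiply by $L/\sqrt n$ and maximize over $k<K$. □

**Proof of Theorem 1.** Write

$$
a_k=\nabla f(\bar x_k),\qquad g_k=G_k\mathbf 1/n,\qquad h_k=\partial f(\hat X_k)\mathbf 1/n .
$$

Then $A_K=\|a\|_K^2$ and $\bar x_{k+1}=\bar x_k-\gamma g_k$. Given the past, $g_k$ has mean $h_k$ and variance at most $\sigma^2/n$. Thus $\|g\|_K^2\le\|h\|_K^2+\sigma^2/n$, and by smoothness

$$
\mathbb Ef(\bar x_{k+1})\le\mathbb Ef(\bar x_k)-\gamma\,\mathbb E\langle a_k,h_k\rangle+\frac{\gamma^2L}{2}\|g_k\|^2 .
$$

Sum over $k<K$ and use $2\langle a_k,h_k\rangle=|a_k|^2+|h_k|^2-|a_k-h_k|^2$ to get

$$
A_K\le\frac{2\Delta}{\gamma K}-\|h\|_K^2+\gamma L\|g\|_K^2+\|a-h\|_K^2. \tag{8}
$$

To bound the last term, set $g_j=0$ for $j<0$. Smoothness, and averaging the columns in (6), give respectively

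$$
|a_k-\nabla f(y_k)|\le\gamma L\sum_{t=1}^{\tau}|g_{k-t}|,\qquad \|\nabla f(y_k)-h_k\|\le Le .
$$

Each shifted sequence $(g_{k-t})_k$ has norm at most $\|g\|_K$. Hence $\|a-h\|_K\le\tau\gamma L\|g\|_K+Le$. Insert this into (8), using $(u+v)^2\le\frac54u^2+5v^2$ and the bound on $\|g\|_K^2$:

$$
A_K\le\frac{2\Delta}{\gamma K}+\frac{\kappa\sigma^2}{n}+5(Le)^2+(\kappa-1)\|h\|_K^2. \tag{9}
$$

It remains to compare constants. Since $U_1>0$, we have $\gamma L\le\theta<1/8$, so Lemma 1 gives $Le\le\frac87\theta(\sigma+\varsigma)$. By Cauchy–Schwarz, $(\sigma+\varsigma)^2\le\frac76s^2$, and therefore $5(Le)^2\le8\theta^2s^2$. Together with $|h_k|\le L$, this turns (9) into the first inequality of (3). The second holds because the two middle terms of $B_K$ sum to at least $\kappa\sigma^2/n$, and its last term is at least $8\theta^2s^2$.

Finally, $\tau\gamma L\le5/6$ gives $\kappa<\frac18+\frac{125}{144}<1$. In case (a), $(\tau\gamma L)^2\le\frac12$. In case (b), $(\tau\gamma L)^2\le49\theta^2<\frac{49}{72}$. Both bounds are below $(5/6)^2$. □

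**Proof of Corollary 1.** We have $\gamma^2<n/(s^2K)$. The last two requirements in (5) thus give $U_1>0$ and $(\tau\gamma L)^2\le1/2$, so $\kappa<1$. The three remaining terms in the first bound of (3) satisfy

$$
\frac{2\Delta}{\gamma K}=\frac{2\Delta L}{K}+\frac{2\Delta s}{\sqrt{nK}},\qquad
\frac{\kappa\sigma^2}{n}\le\frac{Ls}{\sqrt{nK}}+\frac{2\tau^2L^2}{K},
$$

$$
8\theta^2s^2\le\frac{8n^2L^2}{(1-\sqrt\rho)^2K}\le\frac{4Ls}{\sqrt{nK}},
$$

where the last step uses the first requirement in (5). Adding them gives (4). □

## 5. Necessity of the correction

This section shows that the printed theorem of [1] fails for long delays. The proof above does not depend on it.

### 5.1. Construction

Let $\varphi$ be the Huber function, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise. Take $d=1$, exact gradients, and

$$
m=\tau+1,\qquad c=\frac{m\gamma L}{2},\qquad f_i(x)=L\varphi(x-c),\qquad \tau_k=k\bmod m. \tag{10}
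$$

The information is thus refreshed once every $m$ iterations. For any admissible mixing matrices, Assumptions 1 and 2 hold with $\sigma=\varsigma=0$.

### 5.2. Theoretical results

**Theorem 2.** *If $(\tau+1)\gamma L\ge2$, then instance (10) has $A_K\ge L^2/3$ whenever $\tau+1$ divides $K$. Moreover, if*

$$
\tau+1\ge\frac{24\sqrt n}{1-\sqrt\rho}\qquad\text{and}\qquad\gamma=\frac{2}{(\tau+1)L},
$$

*then $U_1>0$, $U_2(\tau)>0$, and $B_K\to0$ as $K\to\infty$.*

Consequently, both the condition $\tau\gamma L\le5/6$ and the range (b) in Theorem 1 are optimal up to constant factors.

For a numerical example, take $n=4$, $W_k=\mathbf 1\mathbf 1^\top/4$, $\rho=0$, $L=1$, $\tau=47$ and $\gamma=1/24$. All the printed hypotheses hold, but $A_{96}\ge1/3$ and $B_{96}=1/4$.

### 5.3. Analysis of the construction

**Proof of Theorem 2.** All workers hold the same model at all times, so mixing has no effect. Since $c\ge1$, we have $f'(0)=-L$ and $f'(2c)=L$. The model moves from $0$ to $2c$ in $m$ equal steps, returns to $0$ in $m$ equal steps, and repeats.

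At step $t\in\{0,\dots,m-1\}$ of either passage, its distance from $c$ is $c|1-2t/m|$. The gradient there has magnitude at least $L|1-2t/m|$. When $m$ divides $K$, it follows that

$$
A_K\ge\frac{L^2}{m}\sum_{t=0}^{m-1}\left(1-\frac{2t}{m}\right)^2=L^2\left(\frac13+\frac{2}{3m^2}\right).
$$

Under the additional conditions, $\gamma L\le\theta\le1/12$. Hence $U_1\ge1/2$ and $\tau\gamma^2L^2\le2\gamma L\le1/6$, so

$$
\frac{U_2(\tau)}{\gamma}\ge\frac{11}{24}-\frac16-\frac16>0 .
$$

Since $\sigma=\varsigma=0$, we have $B_K=2\Delta/(\gamma K)\to0$. □

**The printed corollary** Corollary 1 of [1] needs the same correction. In instance (10), any $\sigma>0$ is a valid variance bound. Taking $\sigma=\frac{\tau-1}{2}L\sqrt{n/K}$ and $\varsigma=0$ makes the prescribed learning rate equal to $2/((\tau+1)L)$. The conditions in Eq. (6) of [1] then require $(\tau-1)^2/4$ to exceed a quantity that is independent of $K$ and is $O(\tau)$ for fixed $n$ and $\rho$. They hold for large $\tau$, yet the right side of (4) tends to zero as $K\to\infty$.

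**The buffer pseudo-code** Zheng et al. use (2) as the matrix form of their Algorithm 1, which averages buffered models. Read literally, that algorithm is a different process, and this reading does not rescue the printed statement.

Take $n=2$, all weights $1/2$, exact gradients, and $f_i(x)=\varphi(x-c)$ with $c=2\gamma r+1$ for an integer $r>1/\gamma$. Deliver messages only in every fifth round, so that $\tau=4$. By symmetry, both workers hold the same model $x$ and the same buffered value $b$, initially zero.

While $x\le c-1$, a failed round replaces $x$ by $(x+\gamma+b)/2$, which keeps $0\le x-b<\gamma$. A successful round sets both $x$ and $b$ to $x+\gamma$. Each block of five rounds therefore advances the model by less than $2\gamma$. For $K=5r$ we obtain

$$
A_K=1,\qquad B_K=\frac45+\frac1{5\gamma r}<1,
$$

however small $\gamma$ is. The bound must therefore be read as a statement about (2).

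## 6. Conclusion

Centering the gradients and taking a maximum over time reduce the consensus analysis of delayed decentralized SGD to one linear inequality. With the standard descent step, this proves the main bound of [1] whenever $U_1>0$ and $\tau\gamma L\le5/6$. That covers the whole corrected theorem, while the uncorrected statement is false for long delays.

We have not determined the exact threshold for $\tau\gamma L$ between $5/6$ and $2$. The separate result of [1] on noisy communication is not treated here.
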